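# Density and correlations of reflection resonances of a semi-infinite white-noise sample at arbitrary disorder strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistics of the complex resonance poles in reflection from a semi-infinite one-dimensional sample with a Gaussian white-noise potential. The sample is joined to a clean lead directly or through a repulsive point barrier. For every strength of the disorder, we prove that the poles of nonzero width form a Pfaffian point process, and we give its kernel in terms of Airy functions. This yields the mean density and all correlation functions exactly, at all energies and widths. For an ideal contact, the weak-disorder density of Fyodorov and Meibohm follows as a limit, together with its continuation to widths comparable with the energy. The proof uses a Darboux transformation which removes one resonance and preserves the law of the white noise. The same transformation gives an exact Wick rule for reflection amplitudes at different complex energies.

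## 1. Introduction

### 1.1. Localization in a white-noise potential

In one dimension, interference of multiply scattered waves localizes a quantum particle however weak the disorder is. The standard continuous model of this effect is

$$H=-\frac{d^2}{dx^2}+V(x),\qquad \langle V(x)V(x')\rangle=D\,\delta(x-x'),\tag{1}$$

where $V$ is a centred Gaussian field and brackets denote the disorder average.

A few characteristics of this model are known for all values of the parameters. The main example is the density of states, found by Frisch and Lloyd and by Halperin [1]. Most scattering characteristics are known only at energies $\mathcal E\gg D^{2/3}$, where the phase of the wave rotates quickly and can be averaged out. Our aim is to show that the resonance statistics of a semi-infinite sample can be found without this approximation.

### 1.2. Reflection from a disordered sample

Let the sample occupy $[-L,0]$, with a Dirichlet condition at $-L$, and let $x>0$ be a clean lead. At the contact we allow a barrier $h\delta(x)$ with $h\ge0$. The contact is ideal when $h=0$. In the lead the scattering state is $e^{-ikx}+R_L(k)e^{ikx}$, and matching at the origin gives

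$$R_L(k)=\frac{\lambda-h-Z_L(k^2)}{\lambda+h+Z_L(k^2)},\qquad \lambda=-ik.\tag{2}$$

Here $Z_L(E)=u'(0^-)/u(0)$, where $u$ solves $Hu=Eu$ with $u(-L)=0$.

Resonances are poles of $R_L$. Since $R_L(\bar k)\overline{R_L(k)}=1$, a resonance at $\mathcal E-i\Gamma$ with width $\Gamma>0$ corresponds to a zero of $R_L$ in the quadrant

$$Q=\{k=a+ib:\ a,b>0\},\qquad k^2=\mathcal E+i\Gamma .$$

We work with these zeros. Bound and antibound states, for which $k$ is purely imaginary, are not counted.

### 1.3. Mean density and correlations of resonances

The $n$-point correlation function of the resonances is

$$\rho_n^{(L)}=\Big\langle\sum_{l_1,\dots,l_n\ \mathrm{distinct}}\ \prod_{j=1}^n\delta(\mathcal E_j-\mathcal E^{(l_j)})\,\delta(\Gamma_j-\Gamma^{(l_j)})\Big\rangle .\tag{3}$$

We write $\rho_n$ for its limit as $L\to\infty$, and $\rho=\rho_1$ for the mean density.

The law $\rho\propto1/\Gamma$ for narrow resonances has been studied by many authors [2–4], and Klopp [5] obtained rigorous results for lattice models. Fyodorov and Meibohm [6] related $\rho$ to the average of $\ln r$, where $r=|R|^2$ is the reflection coefficient at complex energy. For $h=0$, $\mathcal E\gg D^{2/3}$ and $\Gamma\ll\mathcal E$, phase averaging led them to

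$$\rho\simeq\frac{2\sqrt{\mathcal E}}{\pi D\Gamma}\,\Phi\Big(\frac{8\sqrt{\mathcal E}\,\Gamma}{D}\Big),\qquad \Phi(\alpha)=1-\alpha e^\alpha E_1(\alpha)=\int_0^\infty\frac{s\,e^{-s}}{s+\alpha}\,ds .\tag{4}$$

Fyodorov [7] gave exact Kac–Rice and Poincaré–Lelong counting identities for finite chains. In the same weak-disorder regime, he extended (4) to non-ideal contacts and found its cutoff in long finite samples.

More recently Fyodorov [8] found the stationary law of $Z$ at one complex energy, for arbitrary disorder and any number of channels, leaving scattering applications to a sequel. Inserted in the counting identities, that law would express $\rho$ as the Laplacian of a double integral. It does not determine correlations, which involve several energies. We know of no earlier exact formula for the resonance correlations of (1) at fixed disorder. Exact joint laws are known in other settings, for example for Gaussian matrices coupled to a discrete lead [9].

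From now on we choose the unit of length so that $D=2$. The general case is recovered by multiplying $k$ and $h$ by $(2/D)^{1/3}$, and $\rho_n$ by $(2/D)^{4n/3}$. For $k\in Q$ and $t\ge0$ define

$$A(E)=\mathrm{Ai}(e^{-i\pi/3}E),\qquad \varphi_k(t)=-2ik\,e^{ikt}\,\frac{A(k^2+t)}{A(k^2)},\qquad \varphi_{-\bar k}=\overline{\varphi_k},\tag{5}$$

$$\omega(k)=\frac{\exp\big(-\frac43\operatorname{Im}k^3-2h^2\operatorname{Im}k\big)}{8\pi^2|k|^2\,|A(k^2)|^2}.\tag{6}$$

Let $Q^*=\{-\bar k:k\in Q\}$. For $k,k'\in Q\cup Q^*$ put

$$\begin{aligned}K(k,k')=i\Big[&\frac{k-k'}{k+k'}+\int_0^\infty e^{-ht}\big(\varphi_{k'}(t)-\varphi_k(t)\big)\,dt\\&+\int_0^\infty\!\!\int_0^\infty\operatorname{sgn}(t-t')\,e^{-h|t-t'|}\varphi_k(t)\varphi_{k'}(t')\,dt\,dt'\Big].\end{aligned}\tag{7}$$

The integrals converge absolutely, as shown in Sec. 2.2.

**Theorem 1.** *Let $h\ge0$. As $L\to\infty$, the resonances converge almost surely, locally in the half-plane $\{\mathcal E\in\mathbb R,\ \Gamma>0\}$, to a simple point process. The measures (3) converge, against compactly supported continuous functions, to the correlation functions of this process. These are*

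$$\rho_n=\prod_{j=1}^n\omega(k_j)\ \operatorname{Pf}\big[K(\kappa_p,\kappa_q)\big]_{p,q=1}^{2n},\qquad(\kappa_{2j-1},\kappa_{2j})=(k_j,-\bar k_j),\tag{8}$$

*where $k_j=\sqrt{\mathcal E_j+i\Gamma_j}\in Q$. In particular,*

$$\rho(\mathcal E,\Gamma)=\omega(k)\Big[\frac ab+2\operatorname{Im}\int_0^\infty e^{-ht}\varphi_k(t)\,dt-2\operatorname{Im}\iint_{t>t'>0}e^{-h(t-t')}\varphi_k(t)\overline{\varphi_k(t')}\,dt\,dt'\Big].\tag{9}$$

Two limits connect this with earlier work.

**Corollary 2.** *(i) For fixed $\mathcal E>0$ and $h\ge0$,*

$$\lim_{\Gamma\downarrow0}\Gamma\rho(\mathcal E,\Gamma)=\frac1{\pi^2\,[\mathrm{Ai}(-\mathcal E)^2+\mathrm{Bi}(-\mathcal E)^2]}.\tag{10}$$

*(ii) Let $h=0$ and fix $\delta>0$. As $|k|\to\infty$, uniformly in $0<\arg k\le\pi/2-\delta$,*

$$\rho(\mathcal E,\Gamma)=(1+o(1))\,\frac{a^2}{\pi|k|\Gamma}\,\Phi(8|k|^2b).\tag{11}$$

The right-hand side of (10) is Halperin's integrated density of states. For $\Gamma\ll\mathcal E$, Eq. (11) reduces to (4), and so proves it. For $|k|^2b\gg1$ it gives $\rho\simeq\cos^3(\arg k)/(4\pi\Gamma^2)$. This shows how the $\Gamma^{-2}$ tail changes once the width is comparable with the energy.

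Section 2 relates $\rho_n$ to a joint moment of reflection coefficients. Section 3 evaluates that moment, and Sec. 4 treats the two limits. Three auxiliary computations are given in the appendices.

## 2. From reflection coefficients to correlations of complex poles

### 2.1. The semi-infinite sample

Write $V=B'$, where $B$ is a Brownian motion of variance $2$ per unit length with $B(0)=0$. The Schrödinger equation reads $du'=u\,dB-Eu\,dx$. It is defined for every continuous path $B$, through $(u'-Bu)'=-Bu'-Eu$. Solutions $u$ and $\psi$ at energies $E_0$ and $E$ satisfy

$$(\bar u'\psi-\bar u\psi')'=(E-\bar E_0)\,\bar u\psi .\tag{12}$$

Hence, for $\operatorname{Im}E>0$, the ratio $\psi'/\psi$ stays in the lower half-plane $\mathbb C_-$ as $x$ increases.

Almost surely the equation is in the limit point case at $-\infty$. Indeed, there are infinitely many disjoint unit intervals on which $B$ oscillates by at most $1$. On each of them the $L^2$ norm of a solution is comparable with the norm of its Cauchy data, with constants depending only on $E$. Two solutions with Wronskian $1$ therefore cannot both be square integrable.

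We use the following standard consequences of the limit point property [10]. For $\operatorname{Im}E>0$ there is, up to a factor, one solution $u$ that is square integrable at $-\infty$, called the Weyl solution. The Wronskian in (12) of two such solutions vanishes at $-\infty$. The logarithmic derivative at $x$ of a solution started at $-L$, from any value in $\mathbb C_-\cup\mathbb R\cup\{\infty\}$, converges as $L\to\infty$ to $Z(x;E)=u'(x)/u(x)$. The convergence is uniform in the starting value and locally uniform in $E$.

We put $Z(E)=Z(0;E)$ and define $R=R_\infty$ by (2). With $Z(\bar E)=\overline{Z(E)}$, the function $R$ is holomorphic on $Q\cup Q^*$ and $R(-\bar k)=\overline{R(k)}$. The imaginary parts of $\lambda$ and $Z_L$ have the same sign, so

$$|R_L(k)|\le1+\frac{2|k|}{|\operatorname{Re}k|},\qquad L\le\infty .\tag{13}$$

### 2.2. A transformation that removes one resonance

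Fix $E_0=\mathcal E+i\eta$ with $\eta>0$. Let $u$ be the Weyl solution at $E_0$, and put $\zeta=u'/u$ and $G(x)=\int_{-\infty}^x|u|^2$. By (12) we can write

$$\zeta=P+\frac w2-\frac{i\eta}w,\qquad w=\frac{|u|^2}{G}=(\ln G)',\qquad w'=2Pw,\tag{14}$$

with $P$ real. We use $(P,w)\in\mathbb R\times(0,\infty)$ as coordinates on $\mathbb C_-$. Define

$$S=wP^2+\mathcal Ew+\frac{w^3}{12}+\frac{\eta^2}w,\qquad \mathcal N(E_0)=\iint e^{-S}\,dP\,dw .\tag{15}$$

**Proposition 3.** *The potential $\tilde V=V-2w'$ on $x<0$ is again a white noise of strength $2$. It is independent of $\zeta(0)$, whose law is $\pi_{E_0}=\mathcal N(E_0)^{-1}e^{-S}dP\,dw$.*

The proof is in Sec. 3.1. In Appendix A we deduce that

$$\mathcal N(E)=4\pi^2|A(E)|^2,\qquad \langle Z(E)\rangle=-A'(E)/A(E).\tag{16}$$

In particular, $|A(E+t)|$ is positive and decreasing in real $t$. This gives $|\varphi_k(t)|\le2|k|e^{-bt}$.

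The law $\pi_{E_0}$ and the Airy factorization of $\mathcal N$ are the one-channel case of results in [8]. We reprove them because we need the additional statement about $\tilde V$. That statement is analogous to the Brownian Burke theorems of Matsumoto, O'Connell and Yor [11].

The map $V\mapsto\tilde V$ is the classical second-order Darboux transformation with conjugate energies [12]. Its action on Weyl solutions is as follows.

**Lemma 4.** *Let $\tilde Z$ be the Weyl function of $\tilde V$, and let $\zeta,w$ be evaluated at $x=0$. For $\operatorname{Im}E>0$,*

$$\frac{Z(E)-\zeta}{Z(E)-\bar\zeta}=\frac{E-E_0}{E-\bar E_0}\;\frac{\tilde Z(E)+w-\zeta}{\tilde Z(E)+w-\bar\zeta}.\tag{17}$$

*Proof.* The case $E=E_0$ is trivial. Otherwise let $\psi$ be the Weyl solution at $E$, and set

$$\gamma=\frac1G\int_{-\infty}^x\bar u\psi,\qquad\tilde\psi=\psi-\gamma u,\qquad\chi=\psi'-\gamma u'.$$

Then $\gamma'=\bar u\tilde\psi/G$ and $\tilde\psi'=\chi-w\tilde\psi$. From (12) and the definitions, at every $x$,

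$$\bar u(\bar\zeta\psi-\psi')=(E-\bar E_0)\gamma G,\qquad \bar u(\bar\zeta\tilde\psi-\chi)=(E-E_0)\gamma G,\qquad\chi-\zeta\tilde\psi=\psi'-\zeta\psi .\tag{18}$$

The first identity shows that $\gamma\ne0$, and the second then shows that $\tilde\psi\not\equiv0$. The second also gives $(E-E_0)\gamma u=w(\bar\zeta\tilde\psi-\chi)$, whence

$$d\chi=\tilde\psi\,dB-E\tilde\psi\,dx-w\big[(\zeta+\bar\zeta)\tilde\psi-\chi\big]dx .$$

Since $w'=(\zeta+\bar\zeta)w-w^2$, it follows that $d\tilde\psi'=\tilde\psi\,(dB-2w'dx)-E\tilde\psi\,dx$.

For two such solutions,

$$\int_{-\infty}^x\tilde\psi_1\overline{\tilde\psi_2}=\int_{-\infty}^x\psi_1\bar\psi_2-\gamma_1\bar\gamma_2\,G.\tag{19}$$

To see this, differentiate the right-hand side, and note that it vanishes at $-\infty$ by the Cauchy–Schwarz inequality. Thus $\tilde\psi$ is the Weyl solution of $\tilde V$, and $\chi/\tilde\psi=\tilde Z+w$. Now (18) gives (17). ∎

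Suppose that $E_0=k_0^2$ with $k_0\in Q$, and that $R(k_0)=0$. Then $\zeta=\lambda_0-h$ and $w=\lambda_0+\bar\lambda_0$. In terms of $z=Z+h$ and $\tilde z=\tilde Z+h$, Eq. (17) becomes

$$\frac{z-\lambda_0}{z-\bar\lambda_0}=\frac{\lambda^2-\lambda_0^2}{\lambda^2-\bar\lambda_0^2}\;\frac{\tilde z+\bar\lambda_0}{\tilde z+\lambda_0}.$$

The Möbius map $\tilde z\mapsto z$ fixes $\pm\lambda$, so it multiplies the reflection amplitude by a constant. It sends $-\bar\lambda_0$ to $\lambda_0$, which determines that constant:

$$R(k)=\Theta_{k_0}(k)\,\tilde R(k),\qquad\Theta_{k_0}(k)=\frac{(k-k_0)(k+\bar k_0)}{(k+k_0)(k-\bar k_0)}.\tag{20}$$

So the transformation removes the resonance at $k_0$ and leaves the others in place.

We now iterate. Given distinct $E_1,\dots,E_n$ in the upper half-plane, put $Z^{(0)}=Z$ and $\zeta_j=Z^{(j-1)}(E_j)$, and let $Z^{(j)}$ be the transform of $Z^{(j-1)}$ at $E_j$. This construction has three properties.

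* **(a)** The variables $\zeta_1,\dots,\zeta_n$ and the function $Z^{(n)}$ are independent. Each $\zeta_j$ has law $\pi_{E_j}$, and $Z^{(n)}$ has the law of $Z$. This follows from Proposition 3.
* **(b)** The value $Z(E_j)$ is a nondegenerate Möbius function of $\zeta_j$. Its coefficients depend smoothly on $\zeta_1,\dots,\zeta_{j-1}$ and the energies, and do not change when all energies are shifted by the same real number. This follows from (17).
* **(c)** If $u_j$ is the Weyl solution of $V$ at $E_j$, and $w_j$ is the $w$-coordinate of $\zeta_j$, then

$$\sum_{j=1}^nw_j=\frac d{dx}\ln\det\Big[\int_{-\infty}^xu_i\bar u_j\Big]\bigg|_{x=0}.\tag{21}$$

Property (c) holds because, by (19), each step replaces the Gram matrix by a Schur complement.

### 2.3. Counting the poles

Conditioning on a zero produces the factor $\Theta_{k_0}$ and an independent copy of $R$. A similar property underlies the work of Peres and Virág on Gaussian power series [13]. Here it gives the following relation.

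**Proposition 5.** *The convergence statements of Theorem 1 hold, and*

$$\rho_n=\prod_{j=1}^n\frac{a_j}{b_j}\,\omega(k_j)\ \prod_{i<j}|\Theta_{k_i}(k_j)|^2\ \Big\langle\prod_{j=1}^n|R(k_j)|^2\Big\rangle .\tag{22}$$

*Proof.* Appendix B shows that the zeros of $R$ in $Q$ are almost surely simple. It also shows that the number of solutions of $R_L(k)=c$ in a compact subset of $Q$ has an exponential tail, uniformly in $1\le L\le\infty$ and $|c|\le\frac12$. Hurwitz's theorem and uniform integrability then give the convergence statements.

Let $\phi$ be continuous, with compact support in $Q^n$ away from the diagonals. For $c\in\mathbb C^n$, let $\Sigma(c)$ be the sum of $\phi$ over the solutions of $R(k_j)=c_j$, $j=1,\dots,n$, counted with multiplicity. For the same two reasons, $\langle\Sigma(c)\rangle$ is continuous at $c=0$. Let $g_\epsilon$ be the normalized indicator of the polydisc of radius $\epsilon$ about $0$. The area formula gives

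$$\langle\Sigma(0)\rangle=\lim_{\epsilon\to0}\int\phi\ \Big\langle g_\epsilon\big(R(k_1),\dots,R(k_n)\big)\prod_j|R'(k_j)|^2\Big\rangle\prod_jda_j\,db_j .$$

We evaluate the average using (a), with $E_j=k_j^2$. By (b), the map $(\zeta_j)\mapsto(R(k_j))$ is an injective local diffeomorphism of triangular form. By (20), the preimage of $0$ is the point $\zeta_j=\lambda_j-h$, and the real Jacobian there equals

$$\prod_j\frac1{4|k_j|^2}\ \prod_{i<j}|\Theta_{k_i}(k_j)|^2 .$$

By the implicit function theorem, the preimage of the polydisc lies within $O(\epsilon)$ of that point, uniformly on the support of $\phi$. For fixed $Z^{(n)}$, the derivatives $R'(k_j)$ are continuous in $(\zeta_j)$. They are bounded, by (13) and Cauchy's estimate. We may therefore pass to the limit by dominated convergence.

At $\zeta_j=\lambda_j-h$ we have $R=R^{(n)}\prod_i\Theta_{k_i}$, and so

$$|R'(k_j)|^2=\frac{a_j^2}{4|k_j|^2b_j^2}\,|R^{(n)}(k_j)|^2\prod_{i\ne j}|\Theta_{k_i}(k_j)|^2 .$$

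At the same point $w_j=2b_j$, $P_j=-h$ and $S=\frac43\operatorname{Im}k_j^3+2h^2b_j$. The density of $\pi_{E_j}$ with respect to area in $\mathbb C_-$ is $(w^2/\eta)e^{-S}/\mathcal N$. By (16), its value there is $4|k_j|^2(b_j/a_j)\,\omega(k_j)$.

Combining these factors, and using $|\Theta_{k_i}(k_j)|=|\Theta_{k_j}(k_i)|$ and $d\mathcal E\,d\Gamma=4|k|^2da\,db$, gives (22) off the diagonals. The diagonals carry no mass, since the zeros are simple. ∎

For $n=1$, the relation says that $\rho=(a/b)\,\omega\,\langle r\rangle$. The mean density is thus an explicit multiple of the mean reflection coefficient.

## 3. Invariant imbedding without phase averaging

### 3.1. Invariance of the white noise

*Proof of Proposition 3.* In the coordinates (14), the Riccati equation $d\zeta=dB-(E_0+\zeta^2)dx$ reads

$$dw=S_P\,dx,\qquad dP=dB-(S_w+S_P)\,dx,\tag{23}$$

where subscripts denote partial derivatives of (15). In terms of $d\tilde B=dB-2\,dw$, it becomes

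$$dw=S_P\,dx,\qquad dP=d\tilde B-(S_w-S_P)\,dx .\tag{24}$$

System (24) is the Riccati equation $dy=d\tilde B-(\bar E_0+y^2)dx$ for $y=\zeta-w\in\mathbb C_-$. By (12), for every continuous driving path and from every point of $\{w>0\}$, system (23) can be solved forwards and system (24) backwards without leaving that half-plane.

Fix $T>0$. Paths on $[-T,0]$ are identified when they differ by a constant, and $\mathbb W$ denotes Wiener measure with variance $2$. For a path $\beta$, let $O_\beta$ be the set of points $p=(P,w)$ from which the solution of (24), driven by $\beta$ and started at $-T$, exists in $\{w>0\}$ up to $x=0$. Backward solvability shows that the flow $\Psi_\beta$ is a diffeomorphism of $O_\beta$ onto the whole half-plane. By Liouville's formula, its Jacobian is

$$J_\beta(p)=\exp\int_{-T}^0S_{PP}\,dx .$$

Start (23) from $p$ at $x=-T$. We have $d\tilde B=dB-2S_P\,dx$. Apply Girsanov's theorem up to the exit time from a compact subset of the half-plane, and then let that subset increase. Since (23) does not explode, the law of $\tilde B$ is

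$$\mathbf 1_{O_\beta}(p)\,\exp\Big(-\int S_P\,d\beta-\int S_P^2\,dx\Big)\,\mathbb W(d\beta),$$

where the integrals are taken along the solution of (24). Along this solution Itô's formula gives $dS=S_P\,d\beta+(S_P^2+S_{PP})\,dx$. The exponential therefore equals $e^{S(p)-S(\Psi_\beta p)}J_\beta(p)$.

Now draw $p$ from $\pi_{E_0}$, independently of $B$. The joint law of $(p,\tilde B)$ is

$$\mathcal N^{-1}\,\mathbf 1_{O_\beta}(p)\,e^{-S(\Psi_\beta p)}J_\beta(p)\,dp\ \mathbb W(d\beta).$$

Change variables from $p$ to $\Psi_\beta p$ at fixed $\beta$. This shows that the endpoint at $x=0$ and the path $\tilde B$ have joint law $\pi_{E_0}\otimes\mathbb W$.

Finally let $T\to\infty$. By Sec. 2.1, the solution of (23) converges to $Z(x;E_0)$ at each $x$. The finite-dimensional distributions thus pass to the limit. ∎

### 3.2. Mean of the Wronskian

To evaluate the average in (22), we study its response to a shift of the energy inside the sample. Take $k_1,\dots,k_m\in Q\cup Q^*$, with $E_j=k_j^2$ and $\lambda_j=-ik_j$. Note that $\operatorname{Re}\lambda_j>0$. For $v\ge0$ define

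$$R_j(v)=\frac{\lambda_j-h-Z(E_j+v)}{\lambda_j+h+Z(E_j+v)} .$$

These amplitudes obey the bound (13), so their moments are holomorphic in the $k_j$ and smooth in $v$. Put $A_j(v)=A(E_j+v)$ if $k_j\in Q$, and $A_j(v)=\overline{A(\bar E_j+v)}$ if $k_j\in Q^*$. These functions are bounded on $v\ge0$. For a set $I$ of indices, $R_I$ and $A_I$ denote products over $I$.

Let $W(x)$ be the Wronskian of the lead waves $f_j(x)=e^{\lambda_jx}+R_je^{-\lambda_jx}$. Expanding in Vandermonde determinants gives

$$W(x)=\sum_{I\subset\{1,\dots,m\}}R_I\ e^{x\sum_j\lambda_j^I}\prod_{i<j}(\lambda_j^I-\lambda_i^I),\tag{25}$$

where $\lambda^I_j=-\lambda_j$ for $j\in I$ and $\lambda_j^I=\lambda_j$ otherwise. We abbreviate $W=W(0)$ and $W'=W'(0)$.

**Proposition 6.** *Let $\epsilon_m=1$ for odd $m$ and $\epsilon_m=0$ for even $m$. Then*

$$(\partial_v-h\epsilon_m)\big[A_1\cdots A_m\langle W\rangle\big]+A_1\cdots A_m\langle W'\rangle=0 .\tag{26}$$

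*Proof.* **Conjugate pairs.** Suppose first that the points are $k_1,\dots,k_n,-\bar k_1,\dots,-\bar k_n$, with distinct $k_j\in Q$. Normalize the Weyl solution at $E_j+v$ to equal $f_j(0)$ at the origin, and continue it by $f_j$ for $x>0$. By (12), for $x\ge0$ the Gram matrix in (21) has entries

$$\frac{\bar f_j'f_i-\bar f_jf_i'}{E_i-\bar E_j}.$$

Its determinant is a nonzero constant times $W(x)$, as shown in Appendix C. The Gram matrix is continuously differentiable across $x=0$, so (21) gives $W'=W\sum_jw_j$.

By (b), $W$ is a bounded function of $\zeta_1,\dots,\zeta_n$ that does not depend on $v$. By (a) and (15),

$$\prod_{j=1}^n\mathcal N(E_j+v)\,\langle W\rangle=\int W\prod_{j=1}^ne^{-S_j-vw_j}\,dP_j\,dw_j ,$$

where $S_j$ is (15) at energy $E_j$. Differentiating in $v$ and using (16) proves (26) in this case.

**Equal numbers of points in $Q$ and $Q^*$.** The left-hand side of (26) is holomorphic in $(k,k')\in Q^n\times(Q^*)^n$. It vanishes on the set $k'=-\bar k$, which is a set of uniqueness for holomorphic functions. Hence it vanishes identically.

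**Deleting a point.** Put $\Omega_j=-\partial_vA_j/A_j$, which equals $\langle Z(E_j+v)\rangle$ by (16). Then (26) is equivalent to

$$\langle W\rangle\Big|_{v_0}^{v_1}=\int_{v_0}^{v_1}\Big\langle\Big(h\epsilon_m+\sum_j\Omega_j\Big)W-W'\Big\rangle dv .\tag{27}$$

Suppose that (27) holds for $m+1$ points, with prescribed numbers of points in each quadrant. Send the last point to infinity along the bisector of its quadrant, and denote its data by $\lambda,Z,R,\Omega$.

Estimate (35) below, which uses only Proposition 3, shows that $\langle|Z-\lambda|\rangle\to0$ locally uniformly in $v$. Hence $\Omega-\lambda\to0$. Moreover,

$$2\lambda R+h=\frac{(2\lambda-h)(\lambda-Z)+h^2}{\lambda+h+Z}\longrightarrow0\quad\text{in mean},$$

because the denominator has modulus at least $|\lambda|/\sqrt2$.

The Wronskian $W_{m+1}(x)$ is obtained from (25) for $W_m(x)$ by multiplying the term with index $I$ by

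$$e^{\lambda x}\prod_{j\le m}(\lambda-\lambda_j^I)+Re^{-\lambda x}\prod_{j\le m}(-\lambda-\lambda_j^I).$$

The other amplitudes are bounded. Therefore, in mean,

$$\lambda^{-m}W_{m+1}\to W_m,\qquad\lambda^{-m}\big(W'_{m+1}-\Omega W_{m+1}\big)\to W_m'+(-1)^mh\,W_m .$$

Since $\epsilon_{m+1}-(-1)^m=\epsilon_m$, we obtain (27) for the remaining $m$ points. The order of the points affects only the sign of $W$. Every family can thus be reached by deleting points from one with equal numbers in $Q$ and $Q^*$. ∎

### 3.3. Wick rule for reflection amplitudes

Put

$$s_{ij}=\frac{k_j-k_i}{k_j+k_i},\qquad s_I=\prod_{i<j,\ i,j\in I}s_{ij}.$$

Schur's identity [14] states that $s_I=\operatorname{Pf}[s_{ij}]_{i,j\in I}$ when $|I|$ is even. We show that it survives the insertion of averaged reflection amplitudes.

**Theorem 7.** *For the semi-infinite sample with $h\ge0$, and all $k_1,\dots,k_{2n}\in Q\cup Q^*$,*

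$$\prod_{i<j}s_{ij}\ \big\langle R(k_1)\cdots R(k_{2n})\big\rangle=\operatorname{Pf}\big[s_{ij}\langle R(k_i)R(k_j)\rangle\big]_{i,j=1}^{2n}.\tag{28}$$

For a centred Gaussian function with covariance $1/(\lambda_i+\lambda_j)$, relation (28) is the Pfaffian–Hafnian identity of Ishikawa, Kawamuko and Okada [15]. Matsumoto and Shirai used that identity for the zeros of a real Gaussian power series [16]. Our $R$ is not Gaussian, and the proof rests on (26).

*Proof.* Let $\xi_1,\dots,\xi_{2n}$ be Grassmann variables, and let $\xi_I$ be their product over $I$ in increasing order. Define

$$\mathcal A=\sum_Is_IA_I\,\xi_I,\qquad\mathcal M=\sum_I(-1)^{\binom{|I|}2}s_IA_I\langle R_I\rangle\,\xi_I .$$

Write $\mathcal A_d$ and $\mathcal M_d$ for the parts of degree $d$. Schur's identity gives

$$\mathcal A=(1+\mathcal A_1)\,e^{\mathcal A_2},$$

where the odd part is obtained by adding a point and sending it to infinity.

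For $i<j$, the ratio $(\lambda_j^I-\lambda_i^I)/(\lambda_i+\lambda_j)$ takes the following values:

| | $j\notin I$ | $j\in I$ |
|---|---|---|
| $i\notin I$ | $s_{ij}$ | $-1$ |
| $i\in I$ | $1$ | $-s_{ij}$ |

For $I\subset J$, the entries $\pm1$ multiply to the sign in $\xi_I\xi_{J\setminus I}=\pm\xi_J$. By (25), the coefficient of $\xi_J$ in $\mathcal M\mathcal A$ is therefore

$$\frac{A_J\langle W_J\rangle}{\prod_{i<j,\ i,j\in J}(\lambda_i+\lambda_j)},$$

where $W_J$ is the Wronskian of the subfamily $J$.

Let $\Lambda$ be the derivation with $\Lambda\xi_I=(\sum_{i\in I}\lambda_i)\xi_I$, and put $\nabla_\pm=\partial_v\pm\Lambda$. Equation (26), taken for all subfamilies, says that $\mathcal D(\mathcal M)=0$, where

$$\mathcal D(\mathcal X)=(\nabla_-\mathcal X)\mathcal A+\mathcal X\,\nabla_+\mathcal A-h\,(\mathcal X\mathcal A)_{\rm odd}.$$

We claim that $\mathcal M^0=(1+\mathcal M_1)e^{\mathcal M_2}$ solves the same equation. With $\mathcal Q=\nabla_-\mathcal M_2+\nabla_+\mathcal A_2$, direct expansion gives

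$$\mathcal D(\mathcal M^0)=e^{\mathcal M_2+\mathcal A_2}\,(C_1+C_2+C_3+C_4),$$

where

$$\begin{aligned}C_1&=\nabla_-\mathcal M_1+\nabla_+\mathcal A_1-h(\mathcal M_1+\mathcal A_1),&C_3&=(\mathcal M_1+\mathcal A_1)\mathcal Q,\\C_2&=\mathcal Q+(\nabla_-\mathcal M_1)\mathcal A_1+\mathcal M_1\nabla_+\mathcal A_1,&C_4&=\mathcal M_1\mathcal A_1\mathcal Q .\end{aligned}$$

The operator $\mathcal D$ is linear and does not lower degrees, and $\mathcal M^0$ agrees with $\mathcal M$ up to degree two. Hence $C_1=C_2=0$.

Use $C_2=0$ to eliminate $\mathcal Q$. Elements of degree one anticommute and square to zero, so $C_4=0$ and

$$C_3=\mathcal M_1\mathcal A_1(\nabla_-\mathcal M_1+\nabla_+\mathcal A_1)=h\,\mathcal M_1\mathcal A_1(\mathcal M_1+\mathcal A_1)=0 .$$

This proves the claim.

Suppose that $\mathcal M\ne\mathcal M^0$, and let $y(v)\xi_I$ be a nonzero term of lowest degree in the difference. Since $\mathcal D(\mathcal M-\mathcal M^0)=0$,

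$$\partial_vy=\Big(h\epsilon_{|I|}+\sum_{i\in I}\lambda_i\Big)y .$$

The rate has positive real part, whereas $y$ is bounded on $v\ge0$. This forces $y=0$, a contradiction.

Thus $\mathcal M=\mathcal M^0$. Comparing the coefficients of $\xi_1\cdots\xi_{2n}$ at $v=0$, and cancelling $(-1)^nA_1\cdots A_{2n}$, gives (28). ∎

### 3.4. Resonance density and correlations in the semi-infinite sample

It remains to find the second moment. Put $F_J=A_J\langle W_J\rangle$.

For one point, $W_1=1+R_1$ and $W_1'=2\lambda_1-\lambda_1W_1$. Equation (26) becomes $(\partial_v-h-\lambda_1)F_1=-2\lambda_1A_1$. Its only bounded solution is given by

$$\frac{e^{-\lambda_1v}F_1(v)}{A_1(0)}=\int_v^\infty e^{-h(t-v)}\varphi_{k_1}(t)\,dt .\tag{29}$$

For two points, put $\sigma=\lambda_1+\lambda_2$. From (25),

$$\frac{W_{12}}\sigma=s_{12}(1-R_1R_2)+W_1-W_2,\qquad W_{12}'+\sigma W_{12}=2\sigma(\lambda_2W_1-\lambda_1W_2).\tag{30}$$

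Equation (26) becomes $(\partial_v-\sigma)F_{12}=-2\sigma(\lambda_2A_2F_1-\lambda_1A_1F_2)$. Taking the bounded solution and inserting (29), we find at $v=0$

$$\frac{\langle W_{12}\rangle}\sigma=\int_0^\infty\!\!\int_0^\infty\operatorname{sgn}(t-t')\,e^{-h|t-t'|}\varphi_{k_1}(t)\varphi_{k_2}(t')\,dt\,dt'.$$

Together with (29) and the first identity in (30), this identifies the kernel (7):

$$K(k_1,k_2)=-i\,s_{12}\,\langle R(k_1)R(k_2)\rangle .\tag{31}$$

*Proof of Theorem 1.* For the points $\kappa_1,\dots,\kappa_{2n}$ in (8),

$$\prod_{p<q}\frac{\kappa_q-\kappa_p}{\kappa_q+\kappa_p}=\prod_j\frac{ia_j}{b_j}\ \prod_{i<j}|\Theta_{k_i}(k_j)|^2,\qquad\prod_pR(\kappa_p)=\prod_j|R(k_j)|^2 .$$

Substituting (28) and (31) into (22) gives (8), and (9) is the case $n=1$. The convergence statements are part of Proposition 5. ∎

## 4. Limiting forms of the resonance density

We prove Corollary 2. With $\theta=\arg k$, the case $n=1$ of (22) reads

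$$\rho=\frac{\cos^2\theta}{\Gamma}\;\frac{e^{-\frac43\operatorname{Im}k^3-2h^2b}}{4\pi^2|A(k^2)|^2}\;\langle r\rangle .\tag{32}$$

### 4.1. Narrow resonances

Fix $\mathcal E>0$ and let $\Gamma\to0$. At fixed $(P,w)$, the value $Z=P+w/2-i\Gamma/w$ becomes real and $\lambda$ becomes imaginary, so $r\to1$. By (13) and dominated convergence, $\langle r\rangle\to1$. Since $4|A(\mathcal E)|^2=\mathrm{Ai}(-\mathcal E)^2+\mathrm{Bi}(-\mathcal E)^2$ [17, §9.2], Eq. (10) follows.

### 4.2. Weak disorder and broad resonances

Let $h=0$. The asymptotics of the Airy function [17, §9.7] give, uniformly in $Q$,

$$4\pi^2|A(k^2)|^2=\frac\pi{|k|}\,e^{-\frac43\operatorname{Im}k^3}\big(1+O(|k|^{-3})\big).$$

It therefore suffices to show that $\langle r\rangle/\Phi(\alpha)\to1$, where $\alpha=8|k|^2b$. Introduce

$$\tau=\frac w{2b},\qquad p=\frac{\sqrt{\alpha\tau}}{|k|}P,\qquad q=\sqrt\alpha\,(\tau^{1/2}-\tau^{-1/2}),\qquad\hat q=\sqrt{q^2+4\alpha}.$$

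Then $\tau+\tau^{-1}=2+q^2/\alpha$. We have

$$S-\tfrac43\operatorname{Im}k^3=wP^2+(w-2b)^2\Big(\frac{a^2}w+\frac{w+4b}{12}\Big),$$

so the density of $(p,q)\in\mathbb R^2$ is proportional to

$$\Big(1+\frac q{\hat q}\Big)\exp\Big\{-\frac{p^2}4-\frac{q^2}4\Big(\cos^2\theta+\frac{\tau(\tau+2)}3\sin^2\theta\Big)\Big\}.\tag{33}$$

For $\theta\le\pi/2-\delta$, this is dominated by a fixed Gaussian. In the same variables,

$$r=\frac{(p+\tau q\sin\theta)^2+q^2\cos^2\theta}{(p+\tau\hat q\sin\theta)^2+\hat q^2\cos^2\theta},\tag{34}$$

and the numerator equals $8b\tau|Z-\lambda|^2$.

To prove uniformity, it is enough to consider sequences with $|k|\to\infty$, $\theta\to\theta_0$ and $\alpha\to\alpha_0\in[0,\infty]$.

Suppose that $\alpha_0<\infty$. Then $\sin\theta=\alpha/(8|k|^3)\to0$, and $\tau\sin\theta\le(2\alpha+q^2)/(8|k|^3)\to0$. Hence $r\to s/(s+\alpha_0)$ almost everywhere, where $s=(p^2+q^2)/4$. By (13), $r$ is uniformly bounded. In the limit the term $q/\hat q$ in (33) drops out by parity, and $s$ is a standard exponential variable. Thus $\langle r\rangle\to\Phi(\alpha_0)>0$.

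Suppose that $\alpha_0=\infty$. Then $\tau\to1$, and $p,q$ become independent centred Gaussians of variance $2$. Both $\alpha r$ and $2b|Z-\lambda|^2$ converge to

$$\tfrac14\big[(p+q\sin\theta_0)^2+q^2\cos^2\theta_0\big],$$

which has mean $1$. Both are dominated by a fixed polynomial in $p$ and $q$, since eventually $\tau^{\pm1}\le2+q^2$, and the denominator in (34) is at least $4\alpha\sin^2\delta$. Hence

$$\alpha\langle r\rangle\to1,\qquad 2b\,\big\langle|Z(k^2)-\lambda|^2\big\rangle\to1 .\tag{35}$$

Since $\alpha\Phi(\alpha)\to1$, Eq. (11) follows. ∎

The estimate used in Sec. 3.2 is the second limit in (35), applied at the wavenumber $\sqrt{k^2+v}=k+O(1/|k|)$.

## 5. Conclusions

For a semi-infinite white-noise sample with an ideal contact or a repulsive point barrier, we have found all correlation functions of the resonances of nonzero width. They are Pfaffians with an explicit Airy kernel at every strength of the disorder. The numbers of resonances in compact sets have exponential tails, so these functions determine the law of the process. The weak-disorder formula (4) is one limit of the first of them.

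We take $L\to\infty$ at fixed width. Our results therefore do not cover the ultranarrow cutoff of finite samples [7] or the short-sample regime [6], and we have not treated bound and antibound states. Since the stationary law of [8] is available for any number of channels, it is natural to ask whether a matrix Darboux transformation gives the resonance correlations of multichannel wires.

## Appendix A. Normalization of the stationary law

Integrating over $P$ gives

$$\mathcal N(E)=\sqrt\pi\int_0^\infty w^{-1/2}e^{-U}dw,\qquad U=\mathcal Ew+\frac{w^3}{12}+\frac{\eta^2}w .$$

With $\partial_E=\frac12(\partial_{\mathcal E}-i\partial_\eta)$, we have $\partial_EU=w/2-i\eta/w$ and $\partial_E^2U=-1/(2w)$. Since $\langle P\rangle=0$, Proposition 3 gives $\partial_E\ln\mathcal N=-\langle Z(E)\rangle$. The right-hand side is holomorphic, because $\langle|Z|\rangle$ is locally bounded. So $\ln\mathcal N$ is harmonic, and $\mathcal N=|F|^2$ with $F$ holomorphic in the upper half-plane.

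Next,

$$\frac{F''}F=\frac{\partial_E^2\mathcal N}{\mathcal N}=\Big\langle\frac{w^2}4-\frac{\eta^2}{w^2}+\frac1{2w}\Big\rangle-i\eta=-E,$$

where the last step uses $\int\partial_w(w^{-1/2}e^{-U})\,dw=0$. Thus $F$ is a combination of $\mathrm{Ai}(e^{-i\pi/3}E)$ and $\mathrm{Bi}(e^{-i\pi/3}E)$. The second function grows along $E=i\eta$, whereas $\mathcal N(i\eta)\to0$. Hence $F$ is a multiple of $A$.

The constant is fixed by letting $E\to0$. With $\Gamma(\cdot)$ denoting Euler's function, the duplication and reflection formulas give

$$\mathcal N(0)=\tfrac13\sqrt\pi\,12^{1/6}\,\Gamma(\tfrac16)=\frac{4\pi^2}{3^{4/3}\,\Gamma(\frac23)^2}=4\pi^2\mathrm{Ai}(0)^2 .$$

This proves (16).

## Appendix B. Number and multiplicity of zeros

Fix $k_0\in Q$, and let $Z_L(x)$ be the Riccati solution at energy $k_0^2$, with $1\le L\le\infty$. We first show that, for small $\epsilon$ and for $z$ in a bounded set,

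$$\mathbb P\big(|Z_L(0)-z|<\epsilon\big)\le C\sqrt\epsilon,\tag{B.1}$$

uniformly in $L$.

Outside an event of probability $O(\epsilon)$, we have $|B|\le1$ on $[-\epsilon,0]$. Suppose that in addition $|Z_L(0)-z|<\epsilon$. The equation

$$Z_L(x)=Z_L(0)+B(x)+\int_x^0(k_0^2+Z_L^2)$$

then keeps $Z_L$ bounded on that interval, so $|Z_L(-\epsilon)-B(-\epsilon)-z|\le C\epsilon$. The variable $B(-\epsilon)$ is Gaussian with variance $2\epsilon$ and is independent of $Z_L(-\epsilon)$. This proves (B.1). By (2), the same bound holds for the event $|R_L(k_0)-c|<\epsilon$ when $|c|\le\frac12$.

Take a disc centred at $k_0$ whose concentric closed disc of twice the radius lies in $Q$. If $R_L-c$ has at least $l$ zeros in the smaller disc, Jensen's formula and (13) give $|R_L(k_0)-c|\le C2^{-l}$. This has probability at most $C2^{-l/2}$. A compact subset of $Q$ is covered by finitely many such discs, which gives the exponential tail.

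For $L=\infty$, the density of $Z(k^2)$ is bounded locally uniformly in $k$, by Proposition 3. Hence $|Z(k^2)+h-\lambda|^{-3/2}$ has locally bounded mean, and is almost surely locally integrable in $k$. A multiple zero of $R$ would make this integral diverge. So all zeros are simple.

## Appendix C. The Wronskian as a Gram determinant

The identity used in Sec. 3.2 is a known generalization of Cauchy's determinant; see, for example, [18]. We include a proof.

Each column of the Wronskian matrix of $f_1,\dots,f_n,\bar f_1,\dots,\bar f_n$ comes from a solution of $f''=-Ef$. Its entries are $(-E)^lf$ and $(-E)^lf'$ for $0\le l<n$. The polynomials $\ell_j(E)=\prod_{l\ne j}(E-\bar E_l)$ form a basis of the polynomials of degree less than $n$. Row operations with constant coefficients therefore turn these entries into $\ell_j(E)f$ and $\ell_j(E)f'$. In the column of $\bar f_l$, only the pair of rows with $j=l$ is then nonzero.

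Near $x=0$ no $f_j$ vanishes. In the $j$th pair, subtract $\bar f_j'/\bar f_j$ times the first row from the second. The matrix becomes block triangular, so

$$W(x)=\mathrm{const}\cdot\det\big[\ell_j(E_i)\,(\bar f_jf_i'-\bar f_j'f_i)\big].$$

Finally, $\ell_j(E_i)=\prod_l(E_i-\bar E_l)/(E_i-\bar E_j)$. Hence $W(x)$ is the Gram determinant times a nonzero constant that depends only on the energies.

## References

[1] H. L. Frisch and S. P. Lloyd, Phys. Rev. **120** (1960) 1175; B. I. Halperin, Phys. Rev. **139** (1965) A104.

[2] H. Kunz and B. Shapiro, Statistics of resonances in a semi-infinite disordered chain, Phys. Rev. B **77** (2008) 054203.

[3] J. Feinberg, Statistics of resonances in one dimensional continuous systems, Pramana **73** (2009) 565.

[4] E. Gurevich and B. Shapiro, Statistics of resonances in one-dimensional disordered systems, arXiv:1204.0441.

[5] F. Klopp, Resonances for large one-dimensional "ergodic" systems, Anal. PDE **9** (2016) 259.

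[6] Y. V. Fyodorov and J. Meibohm, Density of reflection resonances in one-dimensional disordered Schrödinger operators, arXiv:2511.13574.

[7] Y. V. Fyodorov, Reflection resonances in the one-dimensional Anderson localization: finite-length statistics, Wigner time delay, and boundary eigenfunctions, arXiv:2608.15562.

[8] Y. V. Fyodorov, The $N$-channel white-noise Schrödinger operator in all three Dyson classes. I, arXiv:2611.21067.

[9] R. Kozhan, On Gaussian random matrices coupled to the discrete Laplacian, arXiv:1801.05749.

[10] J. Eckhardt, F. Gesztesy, R. Nichols and G. Teschl, Weyl–Titchmarsh theory for Sturm–Liouville operators with distributional potentials, Opuscula Math. **33** (2013) 467; E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations* (McGraw-Hill, 1955), Ch. 9.

[11] H. Matsumoto and M. Yor, Osaka J. Math. **38** (2001) 383; N. O'Connell and M. Yor, Brownian analogues of Burke's theorem, Stochastic Process. Appl. **96** (2001) 285.

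[12] A. A. Andrianov, M. V. Ioffe, F. Cannata and J.-P. Dedonder, Int. J. Mod. Phys. A **10** (1995) 2683. For the real-energy version see F. Gesztesy and G. Teschl, On the double commutation method, Proc. Amer. Math. Soc. **124** (1996) 1831.

[13] Y. Peres and B. Virág, Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process, Acta Math. **194** (2005) 1.

[14] I. Schur, J. Reine Angew. Math. **139** (1911) 155.

[15] M. Ishikawa, H. Kawamuko and S. Okada, A Pfaffian–Hafnian analogue of Borchardt's identity, Electron. J. Combin. **12** (2005) N9.

[16] S. Matsumoto and T. Shirai, Correlation functions for zeros of a Gaussian power series and Pfaffians, Electron. J. Probab. **18** (2013) no. 49.

[17] NIST Digital Library of Mathematical Functions, Chapter 9.

[18] S. Okada, Applications of minor summation formulas to rectangular-shaped representations of classical groups, J. Algebra **205** (1998) 337.
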